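# Moment and growth thresholds for the consistency of conditional sampling in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the optimal value and the first-stage solutions of a sampled $T$-stage program converge with probability one as the branching numbers $N_1,\dots,N_{T-1}$ tend to infinity. For costs with compact level sets, without convexity or recourse assumptions, we characterize the sampling schemes that are consistent whenever the wait-and-see cost and the cost of an optimal policy are bounded. For independent conditional sampling and any family of branching numbers, we determine which conditions $\mathbb E|Z|\ell(|Z|)<\infty$ on these two costs, with $\ell$ nondecreasing and slowly varying, guarantee consistency. First moments suffice along increasing sequences, while unrestricted branching requires $\ell(y)$ of order at least $\log^{T-2}y$. We then allow unbounded feasible sets, for linear programs with bounded data, a bounded optimal policy and matrices driven by a finite Markov chain. Consistency holds if each ratio $\log(N_1\cdots N_{t-1})/N_t$ stays asymptotically below a Cramér rate, and fails above a second rate, which equals the first outside degenerate cases. These results correct and extend a consistency theorem of Shapiro.

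**Key words:** Multistage stochastic programming, Conditional sampling, Consistent estimators, Strong law of large numbers, Large deviations

## 1 Introduction

A multistage stochastic program is usually solved on a finite tree drawn from the data process. The least one can ask of this procedure is that it recover the true optimum as the tree grows. With two stages there is a single sample size, and the theory is classical [1, 8]. With more stages there are several sample sizes, and the answer depends on how they grow relative to each other.

Let $\xi=(\xi_1,\dots,\xi_T)$ be a process of random vectors with $\xi_1$ deterministic, and write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. We consider the problem

$$\operatorname*{Min}_{x_1,x_2(\cdot),\dots,x_T(\cdot)}\ \mathbb E\,F\big(x_1,x_2(\xi_{[2]}),\dots,x_T(\xi_{[T]}),\xi\big) \tag{1.1}$$

over Borel policies with $x_t\in\mathbb R^{n_t}$. The Borel function $F$ takes values in $\mathbb R\cup\{+\infty\}$ and includes the constraints. Let $v^*$ be the optimal value and $S$ the set of optimal first-stage decisions. Their counterparts on a sampled tree with branching numbers $N=(N_1,\dots,N_{T-1})$ are $\hat v_N$ and $\hat S_N$.

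The vector $N$ ranges over a set $\mathcal N\subset\mathbb N^{T-1}$ such that $\mathcal N_r:=\{N\in\mathcal N:\min N\ge r\}$ is nonempty for every $r$. Limits are taken as $\min N\to\infty$ in $\mathcal N$. We call the approximation *consistent* if, with probability one (w.p.1), $\hat S_N$ is eventually nonempty and

$$\hat v_N\to v^*,\qquad \sup_{x\in\hat S_N}\operatorname{dist}(x,S)\to0 .$$

Shapiro [14] showed that conditional sampling gives a valid lower bound, $\mathbb E\hat v_N\le v^*$. His Proposition 3.3 asserts consistency for three-stage linear programs with bounded optimal sets, locally finite expected recourse costs and pointwise laws of large numbers. Later work gave sample size estimates under boundedness, Lipschitz and tail assumptions [15, 10], and epi-convergence of discretizations under convexity and continuity assumptions [12]. Recently Pflug and Pichler [13] bounded the nested distance of a random tree for Lipschitz, sub-Gaussian transition kernels. These works give sufficient conditions.

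We look for conditions that are also necessary. Section 2 characterizes the consistent sampling schemes for costs with compact level sets. Section 3 finds, for the same costs and independent conditional sampling, the exact trade-off between moments and the set $\mathcal N$. In both sections necessity refers to a class of programs. Section 4 treats linear programs with bounded data, a bounded optimal policy and matrices driven by a finite Markov chain. Their feasible sets may be unbounded, and we obtain growth thresholds for each individual program.

Our hypotheses are not implied by those of [14], and some addition is unavoidable. When different nodes are sampled independently, Proposition 3.3 of [14] fails for the limit $\min N\to\infty$, even with two scenarios. Section 4 gives the example. It also answers the question on exponential convergence raised in [14] for linear programs with finitely many scenarios.

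## 2 Consistent sampling schemes

Fix Borel versions of the conditional distributions. For a function $h$ of $\xi_{[t+1]}$, let $P_th$ be its conditional expectation, viewed as a function of $\xi_{[t]}$.

A *scenario tree* is a finite rooted tree whose leaves all lie at stage $T$. Each node $u$ carries a history $\xi^u$ extending that of its parent, and a weight $w_u>0$. The root has weight one, and the weight of each inner node is the sum of its children's weights. The sampled problem assigns one decision to each node. We write $\hat f(x_1)$ for its optimal value when $x_1$ is fixed, and $f(x_1)$ for the true counterpart. The expectation on the tree is denoted by $\hat{\mathbb E}$. For bounded Borel $h(\xi_{[t+1]})$ put

$$\Delta_t(h):=\sum_{u\text{ at stage }t}\Big|\sum_{v\text{ child of }u}w_vh(\xi^v)-w_uP_th(\xi^u)\Big| .$$

A *sampling scheme* is any family of random trees, indexed by $N\in\mathcal N$, on a common probability space. In this section their shapes, weights and dependence are arbitrary. The relevant property is the following.

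**(N)** For every $t\le T-1$ and every bounded Borel $h$, we have $\Delta_{t,N}(h)\to0$ w.p.1.

Since $|\hat{\mathbb E}h-\hat{\mathbb E}P_th|\le\Delta_t(h)$, condition (N) implies $\hat{\mathbb E}_Nh\to\mathbb Eh$ w.p.1 for bounded $h$. On the program we impose two assumptions.

**(B1)** For every $\xi$ and every real $a$, the set $\{x:F(x,\xi)\le a\}$ is compact.

**(B2)** The wait-and-see cost $L(\xi):=\min_xF(x,\xi)$ is finite and integrable, and $v^*<\infty$.

Integer variables, discontinuous dependence on the data and incomplete recourse are allowed.

Let $X_t$ be the one-point compactification of $\mathbb R^{n_t}$ with a compatible metric, and give products the sum metric $\mathsf d$. Put $F=+\infty$ when some $x_t$ is the added point. By (B1), $F$ is then lower semicontinuous (lsc) in $x$. For a nonnegative Borel function $G$ that is lsc in $x$, define

$$V_T:=G,\qquad Q_t:=\min_{x_t\in X_t}V_t,\qquad V_{t-1}:=P_{t-1}Q_t,\qquad t=T,\dots,2. \tag{2.1}$$

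Compactness and Fatou's lemma show that these functions are lsc in the decisions. Also, if a Borel function is lsc in a variable ranging over a compact metric space, its minimum in that variable is Borel and is attained by a Borel selector [2].

Taking $G=F-L$ gives $f=\mathbb EL+V_1$. It also shows that $S$ is nonempty and compact and that an optimal policy $\bar x$ exists. Fix one, and let $U(\xi):=F(\bar x(\xi),\xi)$. Then $\mathbb EU=v^*$, and using $\bar x$ on the tree gives

$$\hat v_N\le\hat{\mathbb E}_NU . \tag{2.2}$$

For the opposite inequality we use Lipschitz regularization, as Hess [8] does for a single sample.

**Proposition 2.1.** *For $K\in\mathbb N$, let $V_t^K,Q_t^K$ be given by (2.1) with $G$ replaced by*

$$G^K(x,\xi):=\min\Big\{K,\ \min_y\big[G(y,\xi)+K\mathsf d(x,y)\big]\Big\}.$$

*Let $\hat V_1^K$ be the counterpart of $V_1^K$ on a scenario tree. Then $\min_WV_1^K\uparrow\min_WV_1$ for every nonempty closed $W\subset X_1$. If $E_t$ is a finite $\delta$-net of $X_1\times\dots\times X_t$, then*

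$$\sup_{X_1}\big|\hat V_1^K-V_1^K\big|\le 2TK\delta+\sum_{t=1}^{T-1}\sum_{x\in E_t}\Delta_t\big(Q^K_{t+1}(x,\cdot)\big). \tag{2.3}$$

*Proof.* Lower semicontinuity gives $G^K\uparrow G$. Increasing limits of lsc functions commute with minimization over a compact set. Increasing limits of nonnegative functions commute with $P_t$. Backward induction proves the first assertion.

All the functions $V^K_t,Q^K_t$ take values in $[0,K]$ and are $K$-Lipschitz in the decisions. For a node $u$ at stage $t$, let $e_u$ be the uniform distance between $V_t^K(\cdot,\xi^u)$ and its sampled counterpart. At the leaves $e_u=0$. Minimization does not increase uniform distances, so, with $v$ running over the children of $u$,

$$w_ue_u\le\sum_vw_ve_v+\sup_x\Big|\sum_vw_vQ^K_{t+1}(x,\xi^v)-w_uV_t^K(x,\xi^u)\Big| .$$

The supremum is at most $2K\delta w_u$ plus the sum of the same absolute values over $x\in E_t$. Summing over all inner nodes gives (2.3). $\square$

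**Theorem 2.2.** (a) *Suppose that the scheme satisfies* (N) *and the program satisfies* (B1)–(B2). *If $\hat{\mathbb E}_NL\to\mathbb EL$ and $\hat{\mathbb E}_NU\to\mathbb EU$ w.p.1, then the approximation is consistent. These two limits hold automatically when $L$ and $U$ are bounded.*

(b) *If* (N) *fails, there is a linear program with bounded costs and a deterministic compact feasible set for which $\hat v_N$ does not converge to $v^*$ w.p.1.*

*Proof.* (a) With $G=F-L$ we have $\hat f_N\ge\hat{\mathbb E}_NL+\hat V^K_{1,N}$. Apply (N) in (2.3), for all integers $K$ and a sequence $\delta\downarrow0$. It follows that, w.p.1, $\hat V^K_{1,N}\to V_1^K$ uniformly for every $K$. Letting $K\to\infty$ gives, on one event of probability one,

$$\liminf\ \min_W\hat f_N\ge\min_Wf\quad\text{for all nonempty closed }W\subset X_1. \tag{2.4}$$

For $W=X_1$, this and (2.2) give $\hat v_N\to v^*$. The sampled minimum is attained by compactness.

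Now let $W$ be the complement in $X_1$ of the open Euclidean $\varepsilon$-neighborhood of $S$. Since $f$ is lsc, $\min_Wf>v^*$. By (2.4), $\hat S_N$ eventually misses $W$.

(b) Let (N) fail for $t$ and $h$. Impose $x_t\in[-1,1]$ and $x_{t+1}=x_t$, fix the other decisions, and use the cost $(h-P_th)x_{t+1}$. Every feasible policy has expected cost zero, whereas $\hat v_N=-\Delta_{t,N}(h)$. $\square$

Thus (N) is an exact form of the observation in [14] that consistency requires conditional sampling. Beyond (N), it suffices to control the tree averages of two scalar random variables.

## 3 Conditional sampling and moment conditions

From now on we use *independent conditional sampling*. The nodes at stage $s+1$ of an infinite tree are the points $u=(i_1,\dots,i_s)\in\mathbb N^s$, and $uj$ denotes the $j$th child of $u$. Given all earlier stages, the nodes of a stage receive independent observations, each from the conditional distribution determined by its parent's history.

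The tree with index $N$ keeps the nodes with $i_k\le N_k$ for all $k$, with equal weights within each stage. Every sampled history has the true distribution. Hence assumptions on the program need only hold almost surely, and (2.2) gives $\mathbb E\hat v_N\le v^*$.

**Proposition 3.1.** *Independent conditional sampling satisfies* (N). *More precisely,*

$$\mathbb E\sup_{\min N\ge r}\Delta_{t,N}(h)^2\le 4^t\|h\|_\infty^2/r .$$

*Proof.* For $u$ at stage $t$, put

$$W_u:=\sup_{n\ge r}\Big|\frac1n\sum_{j\le n}h(\xi^{uj})-P_th(\xi^u)\Big|.$$

For earlier nodes put $W_u:=\sup_nn^{-1}\sum_{j\le n}W_{uj}$. Given $\xi^u$, each of these averages has i.i.d. terms and is a reversed martingale in $n$. Doob's inequality gives $\mathbb EW_u^2\le4\|h\|_\infty^2/r$ at stage $t$, and another factor of four at each earlier stage. The variable at the root dominates the supremum in the statement. That supremum decreases with $r$, so it tends to zero w.p.1. $\square$

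If the decision sets are finite and $|F|\le K$, the proof of (2.3) applies directly to $F$, with $\delta=0$. Consequently

$$\mathbb E\sup_{\min N\ge r}\max_{x_1}|\hat f_N(x_1)-f(x_1)|\le CKr^{-1/2}, \tag{3.1}$$

where $C$ depends only on $T$ and the sizes of the decision sets. We use this in Section 4.

To describe the moments needed, we count the essentially different trees that $\mathcal N$ contains. For $1\le s\le T-1$, call

$$\sigma=\big(\lfloor\log_2N_1\rfloor,\dots,\lfloor\log_2N_s\rfloor\big)$$

a *shape* of $N$, of length $s$ and size $\sigma_1+\dots+\sigma_s$. Let $m_r(k)$ be the number of distinct shapes of size $k$, of all lengths, that arise from $\mathcal N_r$.

Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\ell(2y)/\ell(y)\to1$ as $y\to\infty$. Write $Z\in\mathcal L_\ell$ if $\mathbb E|Z|\ell(|Z|)<\infty$. This class is closed under conditional expectations, because $y\ell(y)$ is within constant factors of the convex function $\int_0^y\ell$.

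**Theorem 3.2.** *Under independent conditional sampling, the following are equivalent.*

(i) *For some $r$, we have $m_r(k)=O(\ell(2^k))$ as $k\to\infty$.*

(ii) *The approximation is consistent for every program satisfying* (B1)–(B2) *with $L,U\in\mathcal L_\ell$.*

(iii) *We have $\hat v_N\to v^*$ w.p.1 for every linear program with stagewise independent data, a nonempty deterministic compact feasible set and cost coefficients in $\mathcal L_\ell$.*

*Proof.* (i) $\Rightarrow$ (ii). By Theorem 2.2 and Proposition 3.1, it suffices to prove $\hat{\mathbb E}_Nh\to\mathbb Eh$ w.p.1 for nonnegative $h\in\mathcal L_\ell$. We adapt the truncation and geometric grid of Etemadi [4].

Fix $\theta\in(1,2]$. Let $N^-$ and $N^+$ be obtained by rounding each component of $N$ down and up to the grid $\{\lceil\theta^j\rceil:j\ge0\}$. Put $\mathcal N^\theta:=\{N^-,N^+:N\in\mathcal N_r\}$.

Rounding changes each component by at most a factor of two. So a prefix $(\nu_1,\dots,\nu_s)$ of a member of $\mathcal N^\theta$, with product in $[2^k,2^{k+1})$, comes from a shape whose size is within $2s+1$ of $k$. Each shape produces a bounded number of prefixes. By (i), there are at most $C_\theta\ell(2^k)$ such prefixes.

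We prove by induction on $s$ that $\hat{\mathbb E}_\nu h\to\mathbb Eh$ w.p.1 along $\mathcal N^\theta$ for nonnegative $h(\xi_{[s+1]})\in\mathcal L_\ell$. The case $s=0$ is trivial. For $s\ge1$, put $M:=\nu_1\cdots\nu_s$ and $h_M:=h\mathbf 1_{\{h\le M\}}$, and write

$$\hat{\mathbb E}_\nu h=\hat{\mathbb E}_\nu(h-h_M)+\hat{\mathbb E}_\nu(h_M-P_sh_M)+\hat{\mathbb E}_\nu P_sh_M. \tag{3.2}$$

These terms depend only on the prefix of length $s$. The first is nonzero with probability at most $M\,\mathbb P(h>M)$. The second is an average of $M$ variables that are independent and centered given the earlier stages, so its second moment is at most $\mathbb Eh_M^2/M$. Summed over all prefixes, the two bounds give at most

$$C_\theta\sum_{k\ge0}\ell(2^k)\Big(2^{k+1}\mathbb P(h>2^k)+2^{-k}\mathbb E\big[h^2\mathbf 1_{\{h\le2^{k+1}\}}\big]\Big)\le C'_\theta\,\mathbb E[h\ell(h)]<\infty .$$

Here we exchanged sum and expectation and bounded the two resulting series geometrically. By the Borel–Cantelli lemma and Chebyshev's inequality, the first two terms of (3.2) tend to zero w.p.1.

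For $M\ge K$, the third term lies between $\hat{\mathbb E}_\nu P_sh_K$ and $\hat{\mathbb E}_\nu P_sh$. By the induction hypothesis these tend to $\mathbb Eh_K$ and $\mathbb Eh$. Letting $K\to\infty$ completes the induction.

Finally, write $|N|:=N_1\cdots N_{T-1}$. Since the trees are nested and $h\ge0$,

$$\frac{|N^-|}{|N|}\,\hat{\mathbb E}_{N^-}h\le\hat{\mathbb E}_Nh\le\frac{|N^+|}{|N|}\,\hat{\mathbb E}_{N^+}h .$$

The lower and upper limits of $\hat{\mathbb E}_Nh$ therefore lie between $\theta^{1-T}\mathbb Eh$ and $\theta^{T-1}\mathbb Eh$. Let $\theta\downarrow1$ along a sequence.

(ii) $\Rightarrow$ (iii). For these programs, $|L|$ and $|U|$ are bounded by a constant times the sum of the absolute cost coefficients.

(iii) $\Rightarrow$ (i). Suppose that (i) fails. We can then choose $k_1<k_2<\cdots$ and lengths $s_j$ such that $\mathcal N_j$ produces $\mu_j\ge2^j\ell(2^{k_j})$ shapes of length $s_j$ and size $k_j$. Restrict $j$ to an infinite set $I$ on which $s_j=s$ is constant and $j\ge s+2$.

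Let $Z$ equal $2^{k_j}$ with probability $2^{-k_j}/\mu_j$ for $j\in I$, and zero otherwise. Then

$$\mathbb EZ\le\mathbb E[Z\ell(Z)]\le\sum_{j\in I}2^{-j}\le2^{-s-1}.$$

Consider the program with all decisions fixed at one, whose only cost and only random datum is $Z$, observed at stage $s+1$. It has $v^*=\mathbb EZ$ and $\hat v_N=\hat{\mathbb E}_NZ$.

To a shape $\sigma$ of length $s$ and size $k$ attach the nodes $(i_1,\dots,i_s)$ with $2^{\sigma_t-1}<i_t\le2^{\sigma_t}$ for all $t$. There are at least $2^{k-s}$ of them, and different shapes have disjoint sets of nodes. Every tree with shape $\sigma$ contains these nodes and has fewer than $2^{k+s}$ nodes at stage $s+1$.

Let $\Omega_j$ be the event that $Z=2^{k_j}$ at some node attached to one of the $\mu_j$ chosen shapes. These events are independent, and $\mathbb P(\Omega_j)\ge1-\exp(-2^{-s})$. Hence infinitely many occur w.p.1. On $\Omega_j$ we have $\hat v_N\ge2^{-s}$ for some $N\in\mathcal N_j$. Thus $\limsup\hat v_N\ge2^{-s}>v^*$ w.p.1, and (iii) fails. $\square$

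The count of shapes is easy in the usual cases.

* If $\mathcal N$ is a componentwise nondecreasing sequence, there is at most one shape of each length and size. The count is also bounded if all ratios $N_s/N_t$ are bounded. In both cases (B1)–(B2) alone imply consistency.
* If $T\ge3$ and the only restriction is $N_2=\dots=N_{T-1}$, then $m_r(k)$ has order $k$. The threshold is $\mathbb E|Z|\log(e+|Z|)<\infty$ for $Z=L,U$.
* If $\mathcal N=\mathbb N^{T-1}$, then $m_r(k)$ has order $k^{T-2}$. The threshold is $\mathbb E|Z|\log^{T-2}(e+|Z|)<\infty$.

For averages of i.i.d. arrays, with no optimization and no dependence along the tree, the last threshold is Smythe's theorem [17]. The case of bounded ratios is treated by Gut [7].

## 4 Linear programs with unbounded feasible sets

We now drop (B1) and consider linear programs with cost $\sum_tc_tx_t$ and constraints

$$B_tx_{t-1}+A_tx_t=b_t,\qquad x_t\ge0,\qquad t=1,\dots,T,$$

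where $B_1=0$ and the data of stage $t$ are Borel functions of $\xi_{[t]}$. Policies are required to be integrable. We assume the following.

**(C1)** The vectors $c_t$ and $b_t$ are bounded. The matrices $A_t,B_t$ are functions of a finite-valued variable $\zeta_t=\zeta_t(\xi_{[t]})$, and the conditional distribution of $\zeta_{t+1}$ given $\xi_{[t]}$ depends only on $\zeta_t$.

**(C2)** There is a bounded optimal policy.

Assumption (C1) holds whenever the number of scenarios is finite. It also holds for deterministic matrices and arbitrarily dependent bounded costs and right-hand sides. No recourse assumption is made.

The new difficulty is that one unrepresentative sample can create a direction of unbounded descent. In financial models this is the familiar problem of arbitrage in scenario trees [6]. To find its probability, we reduce the possible directions to a finite set. The reduction is an elementary form of the cost-independent polyhedral subdivisions of Forcier, Gaubert and Leclère [5]. Proximity bounds independent of the number of scenarios appear in Klein and Reuter [11].

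A finite family $\mathcal H$ of affine functions divides space into *cells*, on which every member has a constant sign in $\{-,0,+\}$. Call a convex lsc function $g>-\infty$ *subordinate* to $\mathcal H$ if it is affine or identically $+\infty$ on each cell. Such a function is polyhedral. For such a $g$ on $\mathbb R^n$, consider

$$q(x):=\inf\{cy+g(y):\ y\ge0,\ Bx+Ay=b\}. \tag{4.1}$$

Let $\mathcal G$ consist of the members of $\mathcal H$, the coordinates of $y$ and the rows of $Bx+Ay-b$, all viewed as functions of $(x,y)$. Each set $\beta$ of $n$ members with linearly independent $y$-parts has a unique common zero $y_\beta(x)$, which is affine in $x$. Let $\mathcal H'$ be the family of all functions $x\mapsto \alpha(x,y_\beta(x))$ with $\alpha\in\mathcal G$.

**Proposition 4.1.** *Suppose that $q>-\infty$. Whenever $q(x)$ is finite, the solution set of (4.1) has an extreme point, and every extreme point is one of the $y_\beta(x)$. Moreover, $q$ is subordinate to $\mathcal H'$.*

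*Proof.* Let $\phi(x,y)$ be the objective, extended by $+\infty$ outside the constraints. It is affine or identically $+\infty$ on each cell of $\mathcal G$. If $q(x)$ is finite, the solution set is a nonempty polyhedron in the nonnegative orthant, so it has an extreme point.

Let $y$ be any extreme point. The points $y'$ for which $(x,y')$ lies in the cell of $(x,y)$ form an open subset of the affine space cut out by the members of $\mathcal G$ vanishing at $(x,y)$. On this set $\phi(x,\cdot)$ is affine and attains its minimum, so it is constant. Extremality forces the affine space to be a point. Thus $y=y_\beta(x)$ for some $\beta$.

It follows that $q(x)=\min_\beta\phi(x,y_\beta(x))$ for all $x$, and in particular $q$ is lsc. While $x$ stays in a cell of $\mathcal H'$, each point $(x,y_\beta(x))$ stays in a cell of $\mathcal G$. So $q$ is concave or identically $+\infty$ on that cell. Since $q$ is convex, the assertion follows. $\square$

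Define the cost-to-go functions of the homogeneous problem by

$$R_s(d,\xi_{[s]}):=\inf\big\{c_sy+P_sR_{s+1}(y,\cdot)(\xi_{[s]}):\ y\ge0,\ B_sd+A_sy=0\big\},$$

where the expectation term is absent for $s=T$. The normalized directions at stage $t$ form the possibly empty polytope

$$D_t:=\Big\{d\ge0:\ A_td=0,\ \sum_id_i=1\Big\}.$$

**Proposition 4.2.** *Suppose that* (C1)–(C2) *hold.*

(a) *There is a constant $\Theta$ with the following property. Whenever $\hat S_N$ is nonempty and bounded, each of its points extends to an optimal solution of the sampled problem in which every decision has norm at most $\Theta$.*

(b) *W.p.1 we have $R_s>-\infty$, and the finite values satisfy $|R_s(d,\cdot)|\le C\|d\|$. For each $t\le T-1$ there are nonrandom finite sets $Y_t,\dots,Y_T$ such that:*

* *for $d\in Y_t$, restricting each later decision to the corresponding $Y_s$ does not change $R_{t+1}(d,\cdot)$;*
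* *the function $c_td$ plus any average of the functions $R_{t+1}(d,\cdot)$ has the same infimum over $D_t$ as over $D_t\cap Y_t$.*

*Both properties also hold for the sampled counterparts of the $R_s$, on any subtrees in which these never take the value $-\infty$.*

*Proof.* (a) No subproblem has value $-\infty$, since its descent direction would also be a descent direction of the whole sampled problem. Apply Proposition 4.1 from the leaves to the root. At each node, take for $\mathcal H$ the union of the families of its children.

By induction, the linear parts of all members belong to a fixed finite set, and their constant terms are uniformly bounded. Indeed, these properties are preserved by unions and, under (C1), by the passage from $\mathcal H$ to $\mathcal H'$. Hence $\|y_\beta(x)\|\le C(1+\|x\|)$, with $C$ independent of the tree. Choosing extreme minimizers successively proves (a) for the extreme points of $\hat S_N$. Convex combinations give the other points.

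(b) In the homogeneous problem the constant terms vanish. The families can therefore be taken fixed and finite, and the maps $y_\beta$ are linear.

Proceed by backward induction. If $R_{s+1}$ is subordinate to a fixed family and satisfies the stated bound, its conditional expectation is subordinate to the same family. Suppose that $R_s$ takes the value $-\infty$ with positive probability. Its objective is polyhedral and positively homogeneous, so on that event some $y\in D_s$ has negative cost. By Proposition 4.1, with the normalization as an extra constraint, $y$ can be taken from a fixed finite set. Thus one fixed $y$ works on an event of positive probability.

Continue this $y$ by minimizers chosen among the $y_\beta$, and use zero elsewhere. The result is a bounded policy for the homogeneous constraints with negative expected cost. Adding it to an optimal policy contradicts (C2). Hence $R_s>-\infty$, and Proposition 4.1 completes the induction.

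Finally, let $Y_t$ contain all the points $y_\beta$ for minimization over $D_t$, for every value of $A_t$. For $s>t$, let $Y_s$ contain all the stage-$s$ points $y_\beta(d)$ with $d\in Y_{s-1}$. Proposition 4.1 gives both properties, for the true and the sampled recursion. $\square$

For $d\in D_t$, put $\rho(d):=c_td+R_{t+1}(d,\xi_{[t+1]})$. With $e^{-\infty}=0$, define

$$J_t(a,d,\xi_{[t]}):=\sup_{\lambda>0}\Big\{-\lambda a-\log\mathbb E\big[e^{-\lambda\rho(d)}\,\big|\,\xi_{[t]}\big]\Big\},\qquad
\kappa_t(a):=\operatorname*{ess\,inf}_{\xi_{[t]}}\ \inf_{d\in D_t}J_t(a,d,\xi_{[t]}).$$

Thus $\kappa_t(a)$ is the smallest Cramér rate for the sampled cost of a normalized direction to fall to $a$. It is nonnegative and nonincreasing in $a$, so its one-sided limits satisfy $\kappa_t(0+)\le\kappa_t(0-)$. We compare these with

$$\Gamma_t:=\limsup_{N\in\mathcal N,\ \min N\to\infty}\frac{\log(N_1\cdots N_{t-1})}{N_t},\qquad t=1,\dots,T-1,$$

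where $\Gamma_1=0$.

**Theorem 4.3.** *Suppose that* (C1)–(C2) *hold and that independent conditional sampling is used.*

(a) *If $\Gamma_t<\kappa_t(0+)$ for every $t\le T-1$ with $\mathbb P(D_t\ne\emptyset)>0$, then the approximation is consistent.*

(b) *If $\Gamma_t>\kappa_t(0-)$ for some $t$, then w.p.1 every $\mathcal N_r$ contains an $N$ with $\hat v_N=-\infty$.*

*Proof of* (a). Fix a stage $t$ as in the statement. Choose $a>0$ and finite numbers $\Gamma_t<\gamma_0<\gamma<\gamma'<\kappa_t(a)$. Let $u$ be a node at stage $t$, and let $d\in D_t\cap Y_t$.

Write $\rho_j$ for the value of $\rho(d)$ at the child $uj$. Let $\tilde\rho_{j,N}$ be its sampled counterpart with later decisions restricted to the sets $Y_s$. The total cost $\sum_{s\ge t}c_sd_s$ of any restricted sequence of decisions lies in a fixed interval $[-C,C]$. Hence $\rho_j$ and $\tilde\rho_{j,N}$ take values in $[-C,C]\cup\{+\infty\}$. Put $Z_j:=\inf_{\min N\ge r}\tilde\rho_{j,N}$.

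*Step 1: later stages cause a uniformly small error.* We claim that, for $0<\delta\le1$,

$$\mathbb P\big(Z_j<\rho_j-\delta\ \big|\ \xi^{uj}\big)\le C'\delta^{-1}r^{-1/2}\quad\text{w.p.1}, \tag{4.2}$$

where $C'$ is nonrandom and $\infty-\delta=\infty$.

In the restricted problem, charge an infeasible sequence the total cost $K$ instead of $+\infty$, and denote the resulting values by $\rho_j^K$ and $\tilde\rho^K_{j,N}$. Let $p$ be the smallest positive transition probability of $\zeta$. Choose $K$ with $p^T(K+C)-C>C+1$.

In the recursion (2.1) for the true restricted problem, whether a value is finite depends only on the past decisions and the past states of $\zeta$. An infinite conditional expectation is therefore caused by an event of conditional probability at least $p$. Backward induction shows that truncation leaves finite values unchanged, and replaces an infinite value at stage $s$ by at least $p^{T-s}(K+C)-C$. The latter exceeds $C+1$, so it is never preferred to a finite value in a minimization.

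Thus $\rho_j^K=\rho_j$ if $\rho_j$ is finite, and $\rho^K_j>C+1$ otherwise. Since $\tilde\rho_{j,N}\ge\tilde\rho_{j,N}^K$, in either case the inequality $\tilde\rho_{j,N}<\rho_j-\delta$ implies $|\tilde\rho_{j,N}^K-\rho_j^K|>\delta$. Apply (3.1) to the subtree rooted at $uj$, conditionally on its history. Markov's inequality gives (4.2).

*Step 2: the probability of a bad node.* Put $\Lambda:=\gamma'/a$. For almost every $\xi^u$ there is $\lambda>0$ with $\mathbb E[e^{-\lambda(\rho_j-a)}|\xi^u]\le e^{-\gamma'}$. If $\lambda>\Lambda$, Jensen's inequality gives $\mathbb E[e^{-\Lambda(\rho_j-a)}|\xi^u]\le1$. In either case some $\lambda\in(0,\Lambda]$ satisfies $\mathbb E[e^{-\lambda\rho_j}|\xi^u]\le e^{-\gamma'}$. By (4.2),

$$\mathbb E\big[e^{-\lambda Z_j}\big|\xi^u\big]\le e^{\Lambda\delta-\gamma'}+e^{\Lambda C}C'\delta^{-1}r^{-1/2}\le e^{-\gamma},$$

if we first take $\delta$ small and then $r$ large. These choices do not depend on the history.

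Let $\mathcal B_{u,n}$ be the event that $\sum_{j\le n}Z_j\le0$ for some $d\in D_t\cap Y_t$. The $Z_j$ are conditionally i.i.d., so Chernoff's bound gives

$$\mathbb P(\mathcal B_{u,n})\le|Y_t|e^{-\gamma n}. \tag{4.3}$$

*Step 3: eventually no node is bad.* Let $N\in\mathcal N$ have $\min N$ large and $N_t=n$. Its nodes at stage $t$ satisfy $i_1\cdots i_{t-1}\le e^{\gamma_0n}$. The infinite tree has at most $e^{\gamma_0n}(1+\gamma_0n)^{t-1}$ such nodes. The product of this number and the bound (4.3) is summable in $n$. Hence, w.p.1, for all $N\in\mathcal N$ with $\min N$ large, no event $\mathcal B_{u,N_t}$ occurs at any inner node of the tree.

Consider such a tree. We show by backward induction that no sampled homogeneous cost-to-go function takes the value $-\infty$, and that every normalized direction at an inner node has positive cost. At the leaves, Proposition 4.2(b) applies. At an inner node $u$, the same proposition reduces the directions to $D_t\cap Y_t$ and the later decisions to the sets $Y_s$. Their costs are positive because $\mathcal B_{u,N_t}$ does not occur. So the linear subproblem at $u$ has no descent direction, and it is not unbounded for any right-hand side.

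The sampled problem is feasible by (C2), and therefore has an optimal solution. The polyhedron $\hat S_N$ is bounded, since otherwise the root would have a normalized direction of cost zero.

*Step 4: reduction to compact sets.* Enlarge $\Theta$ so that it also bounds an optimal policy of the true problem, and add the constraints $\|x_t\|\le\Theta$. The new program satisfies (B1)–(B2) with bounded $L$ and $U$. Its optimal value is $v^*$, and its first-stage solutions belong to $S$. By Step 3 and Proposition 4.2(a), w.p.1 the added constraints eventually change neither $\hat v_N$ nor $\hat S_N$. Theorem 2.2 and Proposition 3.1 prove (a).

*Proof of* (b). Choose $a<0$ and $\gamma$ with $\kappa_t(a)<\gamma<\Gamma_t$. For a node $u$ at stage $t$, let $\mathcal C_{u,n}$ be the event that

$$\frac1n\sum_{j\le n}\rho_j(d)<a/2\quad\text{for some }d\in D_t .$$

By Proposition 4.2(b), it is enough to test $d\in D_t\cap Y_t$.

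With positive probability, some $d\in D_t$ has $J_t(a,d,\xi^u)<\gamma$. For such a history, Cramér's theorem [3, Section 2.2] gives

$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\mathcal C_{u,n}\mid\xi^u)\ge-J_t(a,d,\xi^u)>-\gamma .$$

If $\rho(d)$ can be infinite, we apply that theorem conditionally on all $n$ terms being finite. The probability of this condition is accounted for in $J_t$. Hence there are an integer $n_0$ and a Borel set $H$ of histories, of probability $\pi>0$, such that $\mathbb P(\mathcal C_{u,n}|\xi^u)\ge e^{-\gamma n}$ whenever $\xi^u\in H$ and $n\ge n_0$.

On $\mathcal C_{u,N_t}$, select a suitable $d\in D_t\cap Y_t$. Continue it in each child's subtree by an optimal policy of the true restricted homogeneous problem. This continuation is feasible w.p.1. Given the children's histories, the sampled costs on their subtrees are independent, lie in $[-C,C]$ and have means $\rho_j(d)$. By Chebyshev's inequality, their average is negative with conditional probability at least $1-4C^2/(a^2N_t)$.

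For large $N_t$, a node with history in $H$ therefore has a descent direction with probability at least $\frac12e^{-\gamma N_t}$. One such node makes the feasible sampled problem unbounded. Given the first $t$ stages, the subtrees are independent. With $M:=N_1\cdots N_{t-1}$, we obtain

$$\mathbb P(\hat v_N>-\infty)\le\mathbb P\big(\hat{\mathbb E}_N\mathbf 1_H<\pi/2\big)+\exp\big(-\tfrac14\pi Me^{-\gamma N_t}\big).$$

The first term tends to zero by Proposition 3.1. Since $\gamma<\Gamma_t$, the second tends to zero along a sequence in $\mathcal N$ with $\min N\to\infty$. Along this sequence $\hat v_N=-\infty$ infinitely often w.p.1. $\square$

The two thresholds agree unless the monotone function $\kappa_t$ jumps at zero. Adding a constant to every component of $c_t$ translates $\kappa_t$, so a jump at zero occurs for at most countably many such constants.

Also, $\kappa_t(0+)>0$ whenever, for some $a>0$, we have $P_t\rho(d)\ge2a$ for all $d\in D_t$ w.p.1. To see this, let $C$ bound the finite values of $|\rho(d)|$. If $\rho(d)$ is conditionally finite, Hoeffding's lemma gives $J_t\ge a^2/(2C^2)$. Otherwise, letting $\lambda\downarrow0$ gives $J_t\ge-\log(1-p)$.

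**Example.** Let $T=3$, with constraints $x_1=1$, $x_2\ge0$ and $x_3=x_2+1$. The only cost is $c_3x_3$, where $c_3$ is revealed at stage three and equals $-1$ or $3$ with equal probabilities. The unique optimal policy has $x_2=0$, and assumptions (A1)–(A7) of [14] hold. Here $D_1=\emptyset$, $D_2=\{1\}$ and $\rho(1)=c_3$, so

$$\kappa_2(0+)=\kappa_2(0-)=-\log\min_{\lambda>0}\tfrac12\big(e^\lambda+e^{-3\lambda}\big)=\tfrac34\log3-\log2\approx0.1308 .$$

The approximation is consistent if $\limsup(\log N_1)/N_2$ is below this number, and inconsistent if it is above. For unrestricted sample sizes, $\liminf\hat v_N=-\infty$ w.p.1, contrary to Proposition 3.3 of [14]. The gap in that proof is that its assumption (A6) supplies a common null set for the nodes, but no common speed of convergence.

We turn to finite convergence, which Shapiro and Homem-de-Mello [16] established for two stages. For finitely many scenarios, Proposition 3.4 of [14] states that $\hat S_N$ is eventually a nonempty face of $S$. That paper leaves open whether the probability of this event tends to one exponentially fast.

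In fact the probability can tend to zero. Take $-1\le x_1\le1$, $|x_1|\le x_2\le2$ and $x_3=x_2+1$, with cost $c_3x_3$ and $c_3=\pm1$ equally likely. Then $S=[-1,1]$. A second-stage node with sample mean $\bar c>0$ contributes $\bar c(1+|x_1|)$, and every other node contributes a constant. Hence $\hat S_N=\{0\}$, which is not a face of $S$, with probability at least $1-(3/4)^{N_1}$. The following statement about inclusion does hold.

**Proposition 4.4.** *Consider a linear program with finitely many scenarios, under independent conditional sampling. Suppose that optimal policies exist and that their decisions at stages $1,\dots,T-1$ form a bounded set. Then every $\kappa_t(0+)$ is positive. For any $0<\gamma_t<\kappa_t(0+)$, $t=2,\dots,T-1$, there are $\gamma_1>0$ and $r$ such that*

$$\mathbb P\big(\emptyset\ne\hat S_N\subset S\big)\ge1-e^{-\gamma_1N_1}-\sum_{t=2}^{T-1}N_1\cdots N_{t-1}e^{-\gamma_tN_t}\qquad\text{whenever }\min N\ge r .$$

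*Stages at which $D_t$ is always empty can be omitted from the sum.*

*Proof.* Every normalized direction at a stage $t\le T-1$ has positive expected cost. Otherwise its multiples could be added to an optimal policy, contradicting optimality or boundedness. There are finitely many histories, and the expected cost is lsc on the compact set $D_t$. So it is bounded away from zero, and the observation following Theorem 4.3 gives $\kappa_t(0+)>0$.

Steps 1 and 2 above prove (4.3) for every $0<\gamma<\kappa_t(0+)$. Apply it with rates slightly larger than the $\gamma_t$, and with some positive rate at the root. For large $r$, the probability that any node is bad is then at most the displayed sum plus a term exponentially small in $N_1$. If no node is bad, $\hat S_N$ is a nonempty polytope.

Now the right-hand sides take finitely many values, so the families in the proof of Proposition 4.2(a) can be taken fixed and finite. Hence there are fixed finite sets $Y'_1,\dots,Y'_T$ such that every extreme point of $\hat S_N$ extends to an optimal solution with decisions in these sets. Restrict the program to these sets and charge infeasibility the cost $K$. Call the resulting first-stage objectives $f^K$ and $\hat f_N^K$.

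By monotone convergence, there are $K$ and $\delta>0$ such that $f^K(z)\ge v^*+2\delta$ for all $z\in Y_1'\setminus S$. If such a $z$ is an extreme point of $\hat S_N$, then

$$\hat f^K_N(z)\le\hat v_N\le\hat{\mathbb E}_NU .$$

But $\hat f^K_N(z)-\hat{\mathbb E}_NU$ is an average of $N_1$ uniformly bounded i.i.d. variables. By (3.1), their mean is at least $\delta$ when $r$ is large. Hoeffding's inequality shows that the displayed inequalities have probability exponentially small in $N_1$.

Outside these finitely many events, all extreme points of $\hat S_N$ lie in the convex set $S$. Taking $\gamma_1$ small and $r$ large absorbs the constant factors. $\square$

If the feasible sets of stages $2,\dots,T-1$ are bounded, the later sample sizes may thus be held fixed at a sufficiently large value. The error probability then decreases exponentially in the total number of sampled scenarios. The use of inner samples to control bias and outer samples to control confidence also appears in Hu, Chen and He [9].

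## 5 Conclusions

For costs with compact level sets, consistency follows from the nested law of large numbers (N) and the convergence of two scalar averages. Condition (N) cannot be weakened. Under independent conditional sampling, the moments required are determined by the number of tree shapes of each size. They range from first moments to an additional factor $\log^{T-2}$.

With unbounded feasible sets, enlarging the early samples can destroy consistency even when the data are bounded. Under (C1)–(C2), Theorem 4.3 locates this transition between $\kappa_t(0+)$ and $\kappa_t(0-)$. It does not decide the case where $\Gamma_t$ lies in that closed interval, and it does not cover constraint matrices with continuous distributions.
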